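# Pure Differential Privacy for Quantized Collaborative Learning with I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative learning, $n$ agents with $m$ samples each train a $p$-dimensional model by exchanging quantized messages with their neighbors. The sharpest known risk bounds for this task use Gaussian noise, so they give only approximate differential privacy (DP). Switching to Laplace noise gives pure DP but multiplies the privacy error by $p$. We show that much of this loss is avoidable when all agents sample from one distribution. For smooth Lipschitz losses, a strongly convex risk with condition number $\kappa$, and $\epsilon\le1$, we give an algorithm for any connected network whose whole transcript is $(\epsilon,0)$-DP. If $nm\epsilon\ge\widetilde\Omega(\kappa^{3/2}p)$, its normalized excess population risk is
$$\widetilde O\Big(\frac1{nm\epsilon}+\frac p{nm^2\epsilon^2}+\frac{p^2}{n^2m^2\epsilon^2}\Big).$$
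This is optimal up to logarithms whenever $\epsilon$ is constant or $p\ge m\epsilon$. A second algorithm covers smooth convex risks. We also prove that the strongly convex rate is unattainable in general if the agents' distributions differ. The main tool is a pure DP mechanism whose output is almost exactly Gaussian on well-spread data.

## Introduction

Devices that train a model together face two constraints. Their messages must be short, and they must not expose individual training samples. Without a trusted server, each agent has to protect its own messages.

Ding et al. (2021) addressed both constraints on general networks with the `Q-DPSGD` algorithms. They assume that all samples come from one distribution and that the loss is smooth, $K$-Lipschitz and $\mu$-strongly convex. Their main theorem gives squared error $O(T^{-a})$ after $T$ rounds, for any $a<1/2$. From it they derive an $(\epsilon,\delta)$-DP bound on the population risk. Lowy and Razaviyayn (2023) obtained a privacy term smaller by a factor of $n$, which is optimal for approximate DP up to logarithms.

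Both bounds become infinite at $\delta=0$. Pure DP is the stronger guarantee, because it bounds the privacy loss of every transcript. There are two standard ways to obtain it: add Laplace-type noise to each agent's update, or randomize every sample separately. Each loses a polynomial factor, already for quadratic losses. The table lists the privacy terms in units of $K^2/\mu$, omitting logarithms of $nm$.

| Method | Privacy | Privacy term |
|---|---|---|
| Ding et al. (2021) | $(\epsilon,\delta)$ | $p\log(1/\delta)/(m^2\epsilon^2)$ |
| Lowy and Razaviyayn (2023) | $(\epsilon,\delta)$ | $p\log(1/\delta)/(nm^2\epsilon^2)$ |
| Laplace-type noise per agent | $(\epsilon,0)$ | $p^2/(nm^2\epsilon^2)$ |
| Local randomizer per sample | $(\epsilon,0)$ | $p/(nm\epsilon^2)$ |
| This paper, for $nm\epsilon\ge\widetilde\Omega(\kappa^{3/2}p)$ | $(\epsilon,0)$ | $1/(nm\epsilon)+p(1+p/n)/(nm^2\epsilon^2)$ |

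For example, let $\epsilon$ and $\kappa$ be constant and let $n$, $m$ and $p$ have the same order. Both pure DP baselines have risk of order $1/m$. Ours is $\widetilde O(1/m^2)$, which matches the non-private rate up to logarithms.

Our contributions, all for $\epsilon\le1$ and smooth Lipschitz losses, are the following.

- We construct a mechanism that is pure DP on every input and almost exactly Gaussian on inputs with a small second-moment matrix (Lemma 1). Agents with a common distribution can privately learn a change of coordinates that makes all their inputs of this kind (Lemma 2).
- We propose `Q-PureSVRG` for strongly convex risks. For i.i.d. data it attains the last row of the table (Theorem 2). We also propose `Q-PureFW` for convex risks (Theorem 3).
- We show that the last row is optimal up to logarithms when $\epsilon$ is constant or $p\ge m\epsilon$ (Theorem 4). We also show that the common distribution is essential (Theorem 5).

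## Related Works

Quantized decentralized optimization was studied by Reisizadeh et al. (2019) and Koloskova, Stich, and Jaggi (2019). Agarwal et al. (2018), Ding et al. (2021) and Xie et al. (2026) combine compression with privacy. Near-optimal private risks without a trusted server are due to Lowy and Razaviyayn (2023), which is the closest earlier result. Gao et al. (2024) extend the convex case to heterogeneous data, Salgia et al. (2025) bound the number of bits, and Auddy, Peng, and Paul (2026) treat M-estimation. All of these privacy guarantees are relaxations of pure DP.

Pure DP is well understood at two extremes. With one data holder, the privacy term is quadratic in the dimension (Hardt and Talwar 2010; Chaudhuri, Monteleoni, and Sarwate 2011; Bassily, Smith, and Thakurta 2014). With one sample per agent, it is linear (Duchi, Jordan, and Wainwright 2018). We know of no published work that determines the rate for our problem between these extremes. Hopkins, Kamath, and Majid (2022) estimate a mean under pure DP and bounded covariance. Their guarantee does not control the bias separately, so it does not improve when estimates are averaged over agents.

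Several of our tools are borrowed.

- Our mechanism is an exponential mechanism (McSherry and Talwar 2007). Its score charges a fixed price for each discarded sample, in the spirit of Lipschitz extensions (Borgs et al. 2018).
- Blocki et al. (2012) showed that Gaussians with data-dependent covariance satisfy approximate DP.
- Recursive private preconditioning is due to Kamath et al. (2019).
- Kashin's representation was used for private compression by Chen, Kairouz, and Özgür (2020).
- Our outer loops adapt SVRG (Johnson and Zhang 2013) and the tree-based Frank–Wolfe method of Asi et al. (2021).

The new step is the capped score of Lemma 1 and its use to make pure DP errors average out across agents.

## Problem Setting and Preliminaries

The agents are the nodes of a connected graph $G$. Agent $i$ holds a dataset $D_i$ of $m$ samples. The goal is to solve
$$\min_{x\in\mathcal X}F(x)=\mathbb E_{\theta\sim\mathcal P}\,\ell(x,\theta),$$
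where $\mathcal X\subset\mathbb R^p$ is compact and convex, with diameter $\Delta$. Let $x^*$ be a minimizer and $F^*=F(x^*)$.

**Assumption 1.** *The $nm$ samples are i.i.d. from $\mathcal P$.*

**Assumption 2.** *For all $x,x'\in\mathcal X$ and all $\theta$, we have $\|\nabla\ell(x,\theta)\|\le K$ and $\|\nabla\ell(x,\theta)-\nabla\ell(x',\theta)\|\le\hat K\|x-x'\|$.*

**Assumption 3.** *$F$ is $\mu$-strongly convex on $\mathcal X$. We write $\kappa=\hat K/\mu\ge1$.*

These are the data and loss assumptions of Ding et al. (2021), with two changes. Individual losses need not be convex. We also use a bounded domain, since no function is both Lipschitz and strongly convex on $\mathbb R^p$. Assumptions 2 and 3 give $\Delta\le2K/\mu$.

Messages are finite bit strings, and local arithmetic and sampling are exact. Throughout, $0<\epsilon\le1$ and $L=\log(e\,nm)$. The letter $C$ denotes an absolute constant that may change between occurrences. For $n'\le n$ and $m'\le m$, define
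$$V(n',m')=\frac1{n'm'\epsilon}+\frac{pL}{n'm'^2\epsilon^2}+\frac{p^2L^3}{n'^2m'^2\epsilon^2}.$$
Write $V=V(n,m)=V_1+V_2$, where $V_2$ is the last term. In the upper bounds we assume $p\le nm\epsilon$. Otherwise $V\ge1$, and any fixed point of $\mathcal X$ satisfies our risk bounds.

### Differential Privacy

In a protocol, each message depends on the sender's data, its private coins and earlier messages. The transcript $\Pi$ lists all messages, and the output is a function of $\Pi$.

**Definition 1 (Pure DP).** *A protocol is $\epsilon$-DP if $\Pr[\Pi\in O\mid D]\le e^\epsilon\Pr[\Pi\in O\mid D']$ for every event $O$ and all collections $D,D'$ of datasets that differ in one sample.*

The definition concerns all datasets. Assumption 1 is used only for accuracy.

## Main Methods

We first build a private mean estimator and then use it in two learning algorithms. Proofs are in the Appendix.

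### PureMean

**The capped mechanism.** Fix $c>0$, $\Lambda\ge1$ and $0\le s\le\sqrt\Lambda$. For private vectors $h_1,\dots,h_{m'}\in\mathbb R^k$, define
$$S(y)=\min_{z\in\mathbb R^k}\Big\{\frac12\|y-z\|^2+\sum_{j}\min\Big[\frac c2\big(s+\langle z,h_j\rangle\big)^2,\ 15c\Lambda\Big]\Big\}.\tag{1}$$
The mechanism outputs $y$ with density proportional to $\exp(S(y)-\|y\|^2/2)$. Let $S_0$ be the same expression without the caps $15c\Lambda$, and put
$$b=cs\sum_jh_j,\qquad M=I+c\sum_jh_jh_j^\top .$$

**Lemma 1.** *The capped mechanism is $30c\Lambda$-DP. It is sampled exactly by repeatedly proposing $y\sim\mathcal N(b,M)$ and accepting with probability $e^{S(y)-S_0(y)}$. If all $\|h_j\|\le1$ and $c\sum_jh_jh_j^\top\preceq4I$, then the first proposal is accepted with probability at least $1-2m'e^{-\Lambda}$.*

Gradients need not satisfy the last condition, since they may all point in a few directions. However, the covariance $M$ reveals these directions. The agents can therefore use the mechanism itself to find them and shrink them.

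**The estimator.** Let $\phi$ be a public map from samples to the unit ball of $\mathbb R^p$. A group of $n'$ agents, each using $m'$ samples, is to estimate $\mathbb E\phi(\theta)$. For a large absolute constant $C_1$, set
$$\Lambda=\lceil C_1L\rceil,\qquad k=\min\Big\{p,\Big\lceil\frac{m'\epsilon}{1+p/n'}\Big\rceil\Big\},\qquad B=\lceil2p/k\rceil,$$
$$N_0=8000k\Lambda,\qquad N=\max\{\Lambda N_0,\lceil n'/B\rceil\},\qquad q=\lceil2NB/n'\rceil,\qquad c=\frac{\epsilon}{30q\Lambda}.$$

To shorten the messages, we work in blocks of dimension $k$. Kashin's theorem (see Lyubarskii and Vershynin 2010) gives an absolute constant $C_0$ and a matrix $U\in\mathbb R^{p\times2p}$ with $UU^\top=I$ and the following property. Every $g$ in the unit ball equals $Ua$ for some $a$ with $\|a\|_\infty\le C_0/\sqrt p$.

For each $g=\phi(\theta)$, take the shortest such $a$. Pad it with zeros, cut it into $B$ blocks of length $k$, and divide by $C_0\sqrt{k/p}$. Each block then has norm at most one.

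Fix a block, and let $g_{ij}\in\mathbb R^k$ be its value for sample $j$ of agent $i$. Given a public matrix $P\succeq I$, a *release* by agent $i$ is $v=P^{1/2}y$. Here $y$ is the output of the capped mechanism on $h_j=P^{-1/2}g_{ij}$.

The quantizer $Q$ truncates each entry to $[-e^{\Lambda/10},e^{\Lambda/10}]$ and rounds it to the nearest multiple of $e^{-\Lambda}$.

**Algorithm 1** `PureMean`$(\phi)$

Run steps 1–3 for all blocks in parallel.

1. Set $P=m'I$.
2. Repeat $\Lambda$ times:
   - Collect $N_0$ releases with $s=0$, and let $\hat C$ be the average of $Q(vv^\top)$.
   - Replace $P$ by $\hat C-\frac12P+2I$, provided this matrix is $\succeq I$.
3. Collect $N$ releases with $s=\sqrt\Lambda$, and set $\hat\nu=\sum Q(v)/(Nc\sqrt\Lambda\,m')$.
4. Concatenate the vectors $\hat\nu$, remove the padding, and multiply by $C_0\sqrt{k/p}\;U$. Return the result $\hat\phi$.

There are at most $2NB\le qn'$ releases. They are assigned in advance, at most $q$ to each member of the group. Quantized values are summed exactly along a breadth-first spanning tree of $G$, and the totals are sent back down. Thus all agents obtain the same $\hat\phi$.

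If $\phi$ has a public norm bound $\Gamma$, we run the algorithm on $\phi/\Gamma$ and rescale. If $\Gamma=0$, we return zero.

**Lemma 2.** *Under Assumption 1, if $\|\phi\|\le1$, then*
$$\mathbb E\|\hat\phi-\mathbb E\phi\|^2\le C\,V(n',m'),\qquad\|\mathbb E\hat\phi-\mathbb E\phi\|^2\le\frac1{nm}.$$
*Each link carries $O(pkL^2)$ bits, in $O(L\operatorname{diam}G)$ rounds.*

**Sharing the data among calls.** List the $nm$ samples agent by agent. A call with *share* $1/\lambda$, where $1\le\lambda\le nm$, receives the next $u=\lfloor nm/\lambda\rfloor$ samples of the list.

- If $u\ge3m$, the call uses the complete datasets in this interval. There are at least $u/m-2\ge u/(3m)$ of them.
- Otherwise the interval meets at most four agents, and the call uses the largest part.

In both cases $n'm'\ge nm/(8\lambda)$, and either $m'=m$ or $n'=1$. When $n'=1$, the second term of $V(n',m')$ is at most the third. Hence
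$$V(n',m')\le8\lambda V_1+128\lambda^2V_2.\tag{2}$$

### Q-PureSVRG

The last term of (2) is quadratic in $\lambda$, so small calls are costly. We use them only for gradient differences, which shrink as the iterates converge. Let $T=\lceil8\kappa\rceil$ and $\varrho=1-1/(8\kappa)$.

**Algorithm 2** `Q-PureSVRG`

Start from a public point $w\in\mathcal X$. For $j=\lceil L\rceil,\dots,2,1$:

1. Set $x_0=w$. Compute $\hat g=$ `PureMean`$(\nabla\ell(w,\cdot))$ with bound $K$ and share $1/(4j^2)$.
2. For $t=0,\dots,T-1$:
   - Compute $\hat u_t=$ `PureMean`$(\nabla\ell(x_t,\cdot)-\nabla\ell(w,\cdot))$ with bound $\Gamma_t=\min\{2K,\hat K\|x_t-w\|\}$ and share $1/(4j^2T)$.
   - Set $x_{t+1}=\operatorname{Proj}_{\mathcal X}\big(x_t-(\hat g+\hat u_t)/(2\hat K)\big)$.
3. Replace $w$ by the average of $x_1,\dots,x_T$ with weights proportional to $\varrho^{T-t}$.

Every agent outputs the final $w$, which we call $\hat x$. The shares sum to less than one.

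**Privacy guarantee.**

**Theorem 1.** *Any adaptive sequence of calls to `PureMean` on disjoint sets of samples, fixed in advance, is $\epsilon$-DP. In particular, `Q-PureSVRG` is $\epsilon$-DP. The guarantee for an agent's samples also holds conditionally on the data and coins of all other agents.*

**Convergence analysis.**

**Theorem 2 (Strongly Convex).** *Suppose Assumptions 1–3 hold and $nm\ge144\kappa L^2$. On any connected graph, `Q-PureSVRG` satisfies*
$$\mathbb EF(\hat x)-F^*\le\frac{CK^2}\mu\Big(\frac1{nm\epsilon}+\frac{pL}{nm^2\epsilon^2}+\chi\,\frac{p^2L^3}{n^2m^2\epsilon^2}\Big).$$
*Here $\chi=1$ if $nm\epsilon\ge C\kappa^{3/2}pL^{7/2}$, and $\chi=\kappa$ otherwise. The algorithm uses $O(\kappa L^2\operatorname{diam}G)$ rounds and $O(\kappa p\bar kL^3)$ bits per link, where $\bar k=\min\{p,\lceil m\epsilon/(1+p/n)\rceil\}$.*

**Remark 1.** Suppose $n\ge\chi pL^2$, and either $\epsilon$ is constant or $p\ge m\epsilon$. The bound becomes
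$$O\Big(\frac{K^2}\mu\Big(\frac1{nm}+\frac{pL}{nm^2\epsilon^2}\Big)\Big).$$
This is the bound of Lowy and Razaviyayn (2023) for $\delta\approx1/(nm)$, now with $\delta=0$. Its privacy term is smaller than that of Ding et al. (2021) by a factor of $n\log(1/\delta)/L$.

**Remark 2.** Ding et al. (2021) measure the squared distance to the empirical minimizer $x_{\rm emp}$. Suppose every loss is $\mu$-strongly convex, and let $F_{\rm emp}$ be the empirical risk. The optimality conditions give $\mu\|x_{\rm emp}-x^*\|\le\|\nabla F_{\rm emp}(x^*)-\nabla F(x^*)\|$, and the right side has second moment at most $K^2/(nm)$. So Theorem 2 also gives $\mathbb E\|\hat x-x_{\rm emp}\|^2\le CK^2(V_1+\chi V_2)/\mu^2$.

**Remark 3.** With $k_0=m\epsilon/(1+p/n)$, we have $V\le L^3\big(1/(pk_0)+1/k_0^2\big)$. Hence $\bar k\le1+\sqrt{2L^3/V}$. For constant $\kappa$, we therefore reach error $V\le1$ with $\widetilde O(pV^{-1/2})$ bits per link. The guarantee for `Q-DPSGD` needs at least order $pV^{-2}$ bits for the same error. We do not claim that our bit count is optimal.

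**Remark 4.** The proof of Lemma 1 gives a polynomial-time test that certifies $S(y)=S_0(y)$. By the proof of Lemma 2, all first proposals pass it with high probability under Assumption 1. When it fails, evaluating $S$ may take time exponential in $m$. Running times are not part of the transcript, and the privacy guarantee does not cover them.

### Q-PureFW

We now drop strong convexity. Assume $V\le1/4$, since otherwise any fixed point satisfies the bound below. Let $T=2^d$ be the largest power of two not exceeding $V^{-1/2}$, and let $\gamma=d/T$. For $t\ge1$, let $l_t$ be the largest power of two dividing $t$.

**Algorithm 3** `Q-PureFW`

1. Take a public $x_0\in\mathcal X$. Compute $\hat g_0=$ `PureMean`$(\nabla\ell(x_0,\cdot))$ with bound $K$ and share $1/2$.
2. For $t=0,\dots,T-1$:
   - If $t\ge1$, set $\hat g_t=\hat g_{t-l_t}+$ `PureMean`$(\nabla\ell(x_t,\cdot)-\nabla\ell(x_{t-l_t},\cdot))$ with bound $\hat K\gamma\Delta l_t$ and share $l_t/(dT)$.
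   - Set $x_{t+1}=(1-\gamma)x_t+\gamma\arg\min_{x\in\mathcal X}\langle\hat g_t,x\rangle$, breaking ties by a public rule.
3. Every agent outputs $x_T$.

**Privacy guarantee.** Since $\sum_{t=1}^{T-1}l_t=dT/2$, the shares sum to one. Each call receives data, because $dT\le T^2\le nm$. So `Q-PureFW` is $\epsilon$-DP by Theorem 1.

**Convergence analysis.**

**Theorem 3 (Convex).** *If Assumptions 1 and 2 hold and $F$ is convex, then on any connected graph*
$$\mathbb EF(x_T)-F^*\le C\big(K\Delta+\hat K\Delta^2L^3\big)\sqrt V.$$

## Lower Bounds

The following bounds allow any network and any number of rounds and bits. Put
$$\mathcal R=\min\Big\{1,\ \frac1{nm}+\frac p{nm^2\epsilon^2}+\frac{p^2}{n^2m^2\epsilon^2}\Big\}.$$

**Theorem 4.** *For all $K,\mu>0$, there is a $K$-Lipschitz, $\mu$-smooth and $\mu$-strongly convex loss on a ball of diameter $\Delta=K\sqrt{\mathcal R}/\mu$ with the following property. For every $\epsilon$-DP protocol, some distribution $\mathcal P$ gives expected excess risk at least*
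$$\frac{K^2\mathcal R}{C\mu}=\frac{K\Delta\sqrt{\mathcal R}}C .$$

**Remark 5.** If $\epsilon$ is constant or $p\ge m\epsilon$, then $\min\{1,V\}=O(L^3\mathcal R)$. In these regimes Theorem 2 with $\chi=1$ is optimal up to logarithms. So is Theorem 3 when $K\le\hat K\Delta=O(K)$.

Theorem 4 combines known arguments: the score attack (Cai, Wang, and Zhang 2023), its use with the van Trees inequality (Cai, Chakraborty, and Vuursteen 2024), and packing (Hardt and Talwar 2010). What is new is that their combination can be attained.

**Theorem 5 (Different distributions).** *Let agent $i$ sample from its own distribution $\mathcal P_i$, and let $F$ be the average of the agents' risks. Suppose $n\ge320$ and $p\ge32m\epsilon$. There is a $K$-Lipschitz, $\mu$-smooth and $\mu$-strongly convex loss for which every $\epsilon$-DP protocol has, for some $\mathcal P_1,\dots,\mathcal P_n$, expected excess risk at least*
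$$\frac{K^2}{C\mu}\min\Big\{1,\frac p{nm\epsilon}\Big\}.$$

**Remark 6.** Take $\epsilon=1$, $\kappa=1$ and $n=p=32m$. The minimax risk is $\widetilde\Theta(m^{-2})$ with a common distribution and $\Omega(m^{-1})$ without one. Thus no guarantee that covers heterogeneous data can imply Theorem 2. The proof uses group privacy to reduce to a local DP bound of the kind proved by Duchi and Rogers (2019), and follows an argument of Barnes and Özgür (2021).

## Conclusion

For smooth, strongly convex problems with i.i.d. data and enough samples, we determined the excess risk of pure DP collaborative learning up to logarithms, provided $\epsilon$ is constant or $p\ge m\epsilon$. It is the sum of the approximate DP rate without a trusted server and the pure DP rate with one.

When $\epsilon$ is small and $p\ll m\epsilon$, our bounds can differ by a further factor of up to $1/\epsilon$. Closing this gap, removing $\chi$, and sampling in worst-case polynomial time remain open. We have not treated stragglers or non-convex risks. Our constants are large, and we report no experiments.

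## References

Agarwal, N.; Suresh, A. T.; Yu, F.; Kumar, S.; and McMahan, H. B. 2018. cpSGD: Communication-efficient and differentially-private distributed SGD. In *NeurIPS*.

Asi, H.; Feldman, V.; Koren, T.; and Talwar, K. 2021. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. In *ICML*.

Auddy, A.; Peng, X.; and Paul, S. 2026. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.

Barnes, L. P.; and Özgür, A. 2021. Fisher information and mutual information constraints. In *ISIT*.

Bassily, R.; Smith, A.; and Thakurta, A. 2014. Private empirical risk minimization: Efficient algorithms and tight error bounds. In *FOCS*.

Blocki, J.; Blum, A.; Datta, A.; and Sheffet, O. 2012. The Johnson–Lindenstrauss transform itself preserves differential privacy. In *FOCS*.

Borgs, C.; Chayes, J.; Smith, A.; and Zadik, I. 2018. Private algorithms can always be extended. arXiv:1810.12518.

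Cai, T. T.; Chakraborty, A.; and Vuursteen, L. 2024. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755.

Cai, T. T.; Wang, Y.; and Zhang, L. 2023. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.

Chaudhuri, K.; Monteleoni, C.; and Sarwate, A. D. 2011. Differentially private empirical risk minimization. *JMLR* 12.

Chen, W.-N.; Kairouz, P.; and Özgür, A. 2020. Breaking the communication-privacy-accuracy trilemma. In *NeurIPS*.

Ding, J.; Liang, G.; Bi, J.; and Pan, M. 2021. Differentially private and communication efficient collaborative learning. In *AAAI*.

Duchi, J. C.; Jordan, M. I.; and Wainwright, M. J. 2018. Minimax optimal procedures for locally private estimation. *JASA* 113.

Duchi, J.; and Rogers, R. 2019. Lower bounds for locally private estimation via communication complexity. In *COLT*.

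Gao, C.; Lowy, A.; Zhou, X.; and Wright, S. J. 2024. Private heterogeneous federated learning without a trusted server revisited. arXiv:2407.09690.

Gill, R. D.; and Levit, B. Y. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hardt, M.; and Talwar, K. 2010. On the geometry of differential privacy. In *STOC*.

Hopkins, S. B.; Kamath, G.; and Majid, M. 2022. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. In *STOC*.

Johnson, R.; and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. In *NeurIPS*.

Kamath, G.; Li, J.; Singhal, V.; and Ullman, J. 2019. Privately learning high-dimensional distributions. In *COLT*.

Koloskova, A.; Stich, S.; and Jaggi, M. 2019. Decentralized stochastic optimization and gossip algorithms with compressed communication. In *ICML*.

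Laurent, B.; and Massart, P. 2000. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28.

Lowy, A.; and Razaviyayn, M. 2023. Private federated learning without a trusted server: Optimal algorithms for convex losses. In *ICLR*.

Lyubarskii, Y.; and Vershynin, R. 2010. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory* 56.

McSherry, F.; and Talwar, K. 2007. Mechanism design via differential privacy. In *FOCS*.

Reisizadeh, A.; Taheri, H.; Mokhtari, A.; Hassani, H.; and Pedarsani, R. 2019. Robust and communication-efficient collaborative learning. In *NeurIPS*.

Salgia, S.; Pavlovic, N.; Chi, Y.; and Zhao, Q. 2025. Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization. arXiv:2501.03222.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

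Xie, A.; Ren, X.; Yi, X.; Yang, T.; and Wang, X. 2026. Compressed distributed stochastic nonconvex optimization with differential privacy. arXiv:2603.21640.

## Appendix

### Proof of Lemma 1

Each capped term in (1) lies in $[0,15c\Lambda]$. So $S$ is bounded, and replacing one $h_j$ changes it by at most $15c\Lambda$ at every $y$. The unnormalized density and its integral each change by a factor of at most $e^{15c\Lambda}$. This proves privacy.

Without caps, the objective in (1) is
$$\tfrac12\|y\|^2+\tfrac12cm's^2-\langle z,y-b\rangle+\tfrac12z^\top Mz.$$
Its minimizer is $z^*=M^{-1}(y-b)$, and
$$S_0(y)-\tfrac12\|y\|^2=\tfrac12cm's^2-\tfrac12(y-b)^\top M^{-1}(y-b).$$
Thus $\exp(S_0(y)-\|y\|^2/2)$ is proportional to the density of $\mathcal N(b,M)$. Since $S\le S_0$, rejection sampling is exact.

Now assume the two norm conditions, and put $r_j=s+\langle z^*,h_j\rangle$. We claim that $S(y)=S_0(y)$ whenever $\max_jr_j^2\le6\Lambda$.

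For a set $\mathcal J$ of indices, let $f_{\mathcal J}$ be the uncapped objective with the terms in $\mathcal J$ deleted. Then
$$S(y)=\min_{\mathcal J}\Big\{15c\Lambda|\mathcal J|+\min_zf_{\mathcal J}(z)\Big\}.$$
The function $f_{\mathcal J}$ is $1$-strongly convex, and $\nabla f_{\mathcal J}(z^*)=-c\sum_{j\in\mathcal J}r_jh_j$. Because $\sum_jh_jh_j^\top\preceq(4/c)I$, this gradient has squared norm at most $4c\sum_{j\in\mathcal J}r_j^2$. Therefore
$$\min_zf_{\mathcal J}\ge f_{\mathcal J}(z^*)-\tfrac12\|\nabla f_{\mathcal J}(z^*)\|^2\ge S_0(y)-\tfrac52c\sum_{j\in\mathcal J}r_j^2\ge S_0(y)-15c\Lambda|\mathcal J|.$$
This proves the claim.

Under the proposal, $z^*\sim\mathcal N(0,M^{-1})$, so each $\langle z^*,h_j\rangle$ has variance at most one. With probability at least $1-2m'e^{-\Lambda}$, all of them are at most $\sqrt{2\Lambda}$ in absolute value. Then $r_j^2\le(1+\sqrt2)^2\Lambda\le6\Lambda$ for every $j$. ∎

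### Proof of Lemma 2

The definitions give
$$B\le\frac{3p}k,\qquad\frac qN\le\frac{3B}{n'}\le\frac{9p}{kn'},\qquad q\le C\Big(1+\frac{p\Lambda^2}{n'}\Big).\tag{3}$$
Write $\mathrm{poly}$ for any quantity bounded by a fixed polynomial in $nm$ and $\Lambda$, with degree and coefficients independent of $C_1$. Since $1\le p\le nm\epsilon$, each of $p$, $1/\epsilon$, $N$, $q$ and $1/c$ is such a quantity. We take $C_1\ge4$ so large that each of the finitely many such bounds below is at most $e^{\Lambda/100}$.

Fix a block. Put $\nu=\mathbb Eg_{ij}$, $A_i=c\sum_jg_{ij}g_{ij}^\top$ and $A=\mathbb EA_i$. Note that $\operatorname{tr}A_i\le cm'$.

**Step 1: the agents' matrices are comparable.** We use the matrix Bernstein inequality (Tropp 2012). For independent, centered, symmetric $k\times k$ matrices with $\|X_j\|\le c$ and $\|\sum_j\mathbb EX_j^2\|\le\sigma^2$, it states
$$\Pr\Big[\Big\|\sum_jX_j\Big\|\ge t\Big]\le2k\exp\Big(-\frac{t^2}{2\sigma^2+2ct/3}\Big).$$
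Let $Y_j=c(A+I)^{-1/2}g_{ij}g_{ij}^\top(A+I)^{-1/2}$ and $X_j=Y_j-\mathbb EY_j$. Then $0\preceq Y_j\preceq cI$ and $\sum_j\mathbb EX_j^2\preceq c\sum_j\mathbb EY_j\preceq cI$.

Take $t=1/2$ and use $c\le1/(30\Lambda)$. Except with probability $2n'ke^{-\Lambda}$, every agent $i$ satisfies
$$\tfrac12(A+I)\preceq A_i+I\preceq\tfrac32(A+I).$$
On this event, every convex combination $\bar A$ of the agents' matrices satisfies
$$A_i\preceq3\bar A+2I\quad\text{for all }i.\tag{4}$$

**Step 2: preconditioning.** Condition on data satisfying (4). We show that each repetition preserves the invariant
$$P\succeq I,\qquad A_i\preceq4P\ \text{ for all }i,\qquad\operatorname{tr}P\le m'k+5cm'+12k,\tag{5}$$
except with probability $\mathrm{poly}\cdot e^{-\Lambda}$. The invariant holds for $P=m'I$.

Under (5), Lemma 1 applies. So each release by agent $i$ equals its transformed first proposal
$$\tilde v\sim\mathcal N\Big(cs\sum_jg_{ij},\ P+A_i\Big),\tag{6}$$
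except with probability $2m'e^{-\Lambda}$. Given the data and the past, the first proposals of one repetition are independent.

Let $s=0$. Let $\tilde C$ be the average of the $N_0$ matrices $\tilde v\tilde v^\top$. Its conditional mean is $\bar C=P+\bar A$ for a convex combination $\bar A$, and $P+A_i\preceq5\bar C$. Hence, for a unit vector $u$,
$$u^\top\bar C^{-1/2}\tilde C\bar C^{-1/2}u=\sum_l\omega_l\xi_l^2,$$
where the $\xi_l$ are independent standard normals, $\sum_l\omega_l=1$ and $0\le\omega_l\le5/N_0$.

By Lemma 1 of Laurent and Massart (2000), such a sum is within $2\|\omega\|_2\sqrt x+2\|\omega\|_\infty x$ of its mean with probability at least $1-2e^{-x}$. For $x=N_0/2000=4k\Lambda$, this deviation is below $1/8$. A $1/4$-net of the sphere has at most $9^k$ points and determines the norm of a symmetric matrix within a factor of two. So, except with probability $2e^{-\Lambda}$,
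$$\tfrac34\bar C\preceq\tilde C\preceq\tfrac54\bar C.$$

On this event, the entries of each $\tilde v\tilde v^\top$ are at most $N_0\operatorname{tr}\tilde C\le\mathrm{poly}$ in absolute value, so none is truncated. If all first proposals are accepted, rounding gives $\|\hat C-\tilde C\|\le ke^{-\Lambda}\le1$. The new matrix $P^+=\hat C-\frac12P+2I$ then satisfies
$$\tfrac34\bar A+I\preceq P^+\preceq\tfrac34P+\tfrac54\bar A+3I.$$
The lower bound and (4) give $P^+\succeq I$ and $A_i\preceq4P^+$. The upper bound gives $\operatorname{tr}P^+\le\frac34\operatorname{tr}P+\frac54cm'+3k$. So (5) is preserved.

Let $\mathcal G$ be the event that (4) holds and all $\Lambda$ repetitions succeed. Then $\Pr[\mathcal G^c]\le\mathrm{poly}\cdot e^{-\Lambda}$. Since $(3/4)^\Lambda m'\le1$, on $\mathcal G$ the final matrix satisfies
$$\operatorname{tr}(P+A_i)\le13k+6cm'.\tag{7}$$

**Step 3: an exactly unbiased comparison.** Consider the last $N$ releases, for which $s=\sqrt\Lambda$. On $\mathcal G$, let $\tilde v$ be the first proposal (6). Outside $\mathcal G$, define $\tilde v=cs\sum_jg_{ij}$. Put $\tilde\nu=\sum\tilde v/(Ncsm')$.

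Given the data and the preconditioning phase, the mean of $\tilde\nu$ is a convex combination of the agents' sample means. Its weights are fixed in advance and are at most $q/N$. Hence $\mathbb E\tilde\nu=\nu$. By (7), (3) and the value of $c$,
$$\mathbb E\|\tilde\nu-\nu\|^2\le\frac q{Nm'}+\frac{13k+6cm'}{Nc^2\Lambda m'^2}\le C\Big(\frac p{kn'm'\epsilon}+\frac{pq\Lambda}{n'm'^2\epsilon^2}\Big).$$
Now use $1/k\le1/p+(1+p/n')/(m'\epsilon)$ and the bound on $q$ in (3). The right side is at most $C\,V(n',m')$.

**Step 4: the actual estimator.** Given the data and the preconditioning phase, the entries of each $\tilde v$ are Gaussian or constant, with mean and standard deviation at most $\mathrm{poly}$. So, except with probability $\mathrm{poly}\cdot e^{-\Lambda}$, the event $\mathcal G$ holds, all first proposals are accepted, and no entry is truncated. In that case $\|\hat\nu-\tilde\nu\|\le\mathrm{poly}\cdot e^{-\Lambda}$.

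We always have $\|\hat\nu\|\le\mathrm{poly}\cdot e^{\Lambda/10}$, and $\mathbb E\|\tilde\nu\|^4\le\mathrm{poly}$. Applying Cauchy–Schwarz on the exceptional event gives
$$\mathbb E\|\hat\nu-\tilde\nu\|^2\le\mathrm{poly}\cdot e^{-3\Lambda/10}\le\frac1{3C_0^2nm}.$$

The decoding in step 4 of Algorithm 1 is linear and maps the true block means to $\mathbb E\phi$. Since $\|U\|=1$ and $Bk/p\le3$, the final mean squared error is at most $3C_0^2$ times its largest value over the blocks. The same holds for the squared bias. As $1/(nm)\le V(n',m')$, both accuracy claims follow.

Finally, there are $\Lambda+1$ passes up and down the tree. Each carries at most $Bk^2\le3pk$ integers of $O(L)$ bits over each link in each direction. ∎

### Proof of Theorem 1

Order the releases in time. The map $\phi$ and the matrix $P$ used for a release are functions of earlier releases. Given these, the release depends only on its owner's samples for that call and on fresh private coins. Moreover, each $h_j$ depends on one sample.

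Changing one sample therefore changes at most $q$ factors in the joint density of the releases. By Lemma 1, each changes by a ratio of at most $e^{30c\Lambda}=e^{\epsilon/q}$. All messages are functions of the releases, so the transcript is $\epsilon$-DP.

If the other agents' data and coins are fixed, their releases are functions of earlier releases. The same calculation then applies to the remaining agent's releases. ∎

### Proof of Theorem 2

Every call receives data, because $4\lceil L\rceil^2T\le144\kappa L^2\le nm$. Its samples are independent of the past, so Lemma 2 applies conditionally.

Fix epoch $j$. Let $e_t=\hat g+\hat u_t-\nabla F(x_t)$, and let $\bar e_t$ be its conditional mean just before the call for $\hat u_t$. Put $r_t=\|x_t-x^*\|$ and $d_t=\mathbb Er_t^2$.

Smoothness and strong convexity give
$$F(x_{t+1})-F^*\le\langle\nabla F(x_t),x_{t+1}-x^*\rangle+\tfrac{\hat K}2\|x_{t+1}-x_t\|^2-\tfrac\mu2r_t^2.$$
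The projection step gives
$$\langle\nabla F(x_t)+e_t,\,x_{t+1}-x^*\rangle\le\hat K\big(r_t^2-r_{t+1}^2-\|x_{t+1}-x_t\|^2\big).$$
We also have
$$-\langle e_t,x_{t+1}-x_t\rangle\le\frac{\|e_t\|^2}{2\hat K}+\frac{\hat K}2\|x_{t+1}-x_t\|^2,\qquad-\langle\bar e_t,x_t-x^*\rangle\le\frac{\|\bar e_t\|^2}\mu+\frac\mu4r_t^2.$$
Combining these and taking expectations yields
$$\mathbb EF(x_{t+1})-F^*+\hat Kd_{t+1}\le\Big(\hat K-\frac\mu4\Big)d_t+\zeta_t,\qquad\zeta_t=\frac{\mathbb E\|e_t\|^2}{2\hat K}+\frac{\mathbb E\|\bar e_t\|^2}\mu.\tag{8}$$

Lemma 2 and (2) give three bounds:

- The mean squared error of $\hat g$ is at most $Cj^4K^2V$.
- The conditional mean squared error of $\hat u_t$ is at most $Cj^4\Gamma_t^2(\kappa V_1+\kappa^2V_2)$.
- The squared conditional bias of $\hat u_t$ is at most $4K^2/(nm)\le4K^2V$.

Therefore, for an absolute constant $C_2$,
$$\zeta_t\le\frac{C_2j^4}\mu\big(K^2V+\kappa V_2\,\mathbb E\Gamma_t^2\big).$$

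If $nm\epsilon\ge C\kappa^{3/2}pL^{7/2}$ with $C$ large, then $2C_2j^4\kappa^3V_2\le1/64$. In that case we use $\mathbb E\Gamma_t^2\le2\hat K^2(d_t+d_0)$. Otherwise we use $\Gamma_t\le2K$. In both cases,
$$\zeta_t\le j^4\Xi+\frac\mu{64}(d_t+d_0),\qquad\Xi=\frac{5C_2K^2}\mu(V_1+\chi V_2).$$
So (8) becomes
$$\mathbb EF(x_{t+1})-F^*+\hat Kd_{t+1}\le\varrho\hat Kd_t+\frac\mu{64}d_0+j^4\Xi.$$

Multiply by $\varrho^{T-1-t}$ and sum over $t$. The weights total $8\kappa(1-\varrho^T)$, and $\varrho^T\le1/e$. By convexity, the new point $w^+$ satisfies
$$\mathbb EF(w^+)-F^*\le\Big(\frac1{8(e-1)}+\frac1{64}\Big)\mu d_0+j^4\Xi\le\frac14\big(\mathbb EF(w)-F^*\big)+j^4\Xi.$$
The last step uses $\mu d_0\le2(\mathbb EF(w)-F^*)$.

The initial gap is at most $2K^2/\mu$. Unrolling the epochs gives
$$\mathbb EF(\hat x)-F^*\le4^{-L}\,\frac{2K^2}\mu+\Xi\sum_{j\ge1}4^{1-j}j^4\le C\,\Xi.$$
There are $O(\kappa L)$ calls, each with $k\le\bar k$. The communication bounds follow from Lemma 2. ∎

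### Proof of Theorem 3

Each step moves the iterate by at most $\gamma\Delta$, so the norm bounds in Algorithm 3 are valid. By Lemma 2 and (2), the call at time $t\ge1$ has root mean squared error at most
$$C\cdot\hat K\gamma\Delta l_t\cdot\frac{dT}{l_t}\sqrt V=C\hat K\Delta d^2\sqrt V.$$
Each $\hat g_t$ is the sum of $\hat g_0$ and at most $d$ such calls, whose targets telescope to $\nabla F(x_t)$. Hence $e_t=\hat g_t-\nabla F(x_t)$ satisfies $\mathbb E\|e_t\|\le C(K+\hat K\Delta d^3)\sqrt V$.

Let $u_t$ minimize $\langle\hat g_t,\cdot\rangle$ over $\mathcal X$. By convexity,
$$\langle\nabla F(x_t),u_t-x_t\rangle\le\langle\nabla F(x_t),x^*-x_t\rangle+\Delta\|e_t\|\le F^*-F(x_t)+\Delta\|e_t\|.$$
Smoothness then gives
$$F(x_{t+1})-F^*\le(1-\gamma)\big(F(x_t)-F^*\big)+\gamma\Delta\|e_t\|+\tfrac12\hat K\gamma^2\Delta^2.$$
Unrolling,
$$\mathbb EF(x_T)-F^*\le e^{-d}K\Delta+\Delta\max_t\mathbb E\|e_t\|+\tfrac12\hat K\gamma\Delta^2.$$
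The theorem follows from $e^{-d}\le1/T\le2\sqrt V$ and $d\le L$. ∎

### Proof of Theorem 4

Let $\sigma=\sqrt{\mathcal R}$. On the ball of radius $K\sigma/(2\mu)$ about the origin, take
$$\ell(x,\theta)=\frac\mu2\|x\|^2-\frac K{2\sqrt p}\langle\theta,x\rangle,\qquad\theta\in[-1,1]^p.\tag{9}$$
This loss has the stated properties. Suppose $v=\mathbb E\theta$ satisfies $\|v\|_\infty\le\sigma$, and put $\hat v=2\mu\sqrt p\,\hat x/K$. The excess risk is then $K^2\|\hat v-v\|^2/(8\mu p)$. So it suffices to find such a distribution with $\mathbb E\|\hat v-v\|^2\ge p\sigma^2/C$.

**Case 1: $\frac1{nm}+\frac p{nm^2\epsilon^2}\ge\sigma^2/2$.** Let $\mathcal P_v$ be the product distribution on $\{\pm1\}^p$ with mean $v\in[-\sigma/2,\sigma/2]^p$. Its score $\varphi$ has independent centered coordinates $\varphi_l(\theta)=(\theta_l-v_l)/(1-v_l^2)$, each with variance at most $4/3$. Put
$$Z_i(\Pi)=\mathbb E\Big[\sum_{\theta\in D_i}\varphi(\theta)\ \Big|\ \Pi\Big],\qquad\mathcal I_i=\mathbb E\|Z_i\|^2.$$

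The score of the transcript is $\sum_iZ_i$. The probability of a transcript given the data is a product with one factor per agent, so the datasets remain independent given $\Pi$. Hence $\mathbb E\langle Z_i,Z_{i'}\rangle=0$ for $i\ne i'$, and the Fisher information of $\Pi$ has trace $\sum_i\mathcal I_i$.

Give $v$ the prior density $\prod_l\frac2\sigma\cos^2(\pi v_l/\sigma)$, whose Fisher information is $4\pi^2/\sigma^2$ per coordinate. The van Trees inequality (Gill and Levit 1995) gives
$$\mathbb E\|\hat v-v\|^2\ge\frac{p^2}{\sup_v\sum_i\mathcal I_i+40p/\sigma^2}.\tag{10}$$

Jensen's inequality gives $\mathcal I_i\le2mp$. For a second bound, write $\mathcal I_i=\sum_{\theta\in D_i}\mathbb E\langle Z_i(\Pi),\varphi(\theta)\rangle$. Let $\Pi'$ be the transcript after replacing the sample $\theta$ by an independent copy. Given the data and the copy, the likelihood ratio of $\Pi$ to $\Pi'$ is within $e^\epsilon-1\le2\epsilon$ of one. Also, $\Pi'$ is independent of $\theta$ and has the same law as $\Pi$. Thus
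$$\mathbb E\langle Z_i(\Pi),\varphi(\theta)\rangle\le2\epsilon\,\mathbb E|\langle Z_i(\Pi'),\varphi(\theta)\rangle|\le2\epsilon\sqrt{4\mathcal I_i/3}.$$
Summing over the $m$ samples gives $\mathcal I_i\le6m^2\epsilon^2$.

By the case hypothesis, $n\min\{2mp,6m^2\epsilon^2\}\le24p/\sigma^2$. So the right side of (10) is at least $p\sigma^2/64$.

**Case 2: otherwise.** Then $\sigma\le\sqrt2\,p/(nm\epsilon)$. Put $t=\sigma/64$, so that $2\epsilon tnm\le p/16$.

By the Gilbert–Varshamov bound, there is a set $\mathcal W\subseteq\{\pm1\}^p$ of size at least $\max\{2,e^{p/8}\}$ with pairwise Euclidean distances at least $\sqrt p$. The events $O_w=\{\|\hat v-tw\|<t\sqrt p/2\}$, for $w\in\mathcal W$, are disjoint. Choose $w$ such that $O_w$ has probability at most $1/|\mathcal W|$ when all samples are zero.

Now let each sample equal $w$ with probability $t$, and zero otherwise. Let $X$ count the nonzero samples. Group privacy gives
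$$\Pr[O_w]\le\frac{\mathbb Ee^{\epsilon X}}{|\mathcal W|}\le\frac{e^{2\epsilon tnm}}{|\mathcal W|}\le|\mathcal W|^{-1/2}\le\frac34.$$
Since $v=tw$, we obtain $\mathbb E\|\hat v-v\|^2\ge t^2p/16$. ∎

### Proof of Theorem 5

Use the loss (9) and the prior above with $\sigma=1$. Draw $\theta_1,\dots,\theta_n$ independently from $\mathcal P_v$, and let $\mathcal P_i$ be the point mass at $\theta_i$. The excess risk is $K^2\|\hat v-\bar\theta\|^2/(8\mu p)$, where $\bar\theta$ is the average of the $\theta_i$.

Inequality (10) holds with $Z_i=\mathbb E[\varphi(\theta_i)\mid\Pi]$, by the same argument. Fix $v$. By group privacy, the law of $\theta_i$ given $\Pi$ has density at most $e^{m\epsilon}$ with respect to $\mathcal P_v$. Each coordinate of $\varphi$ ranges over an interval of length at most $8/3$. Jensen's inequality and Hoeffding's lemma therefore give, for every $y\in\mathbb R^p$,
$$\langle y,Z_i\rangle\le\log\mathbb E\big[e^{\langle y,\varphi(\theta_i)\rangle}\mid\Pi\big]\le m\epsilon+\|y\|^2.$$
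Taking $y=Z_i/2$ shows that $\|Z_i\|^2\le4m\epsilon$.

Since $\mathbb E\|\bar\theta-v\|^2\le p/n$, inequality (10) yields
$$\mathbb E\|\hat v-\bar\theta\|^2\ge\frac{p^2}{2(4nm\epsilon+40p)}-\frac pn\ge\frac{p^2}{4(4nm\epsilon+40p)}.$$
The last step uses $n\ge320$ and $p\ge32m\epsilon$. Some fixed choice of $\theta_1,\dots,\theta_n$ has error at least this average, which proves the theorem. ∎
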